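\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\ecd}{\texttt{ECD}}
\newcommand{\ecrl}{\texttt{ECRL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}

\title{The Exact Price of Anytime Competitiveness in Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning agent is anytime competitive if, with probability one, its cumulative cost stays within a prescribed margin of the cost of a policy prior in every round. This requirement refers to a joint law of two trajectories, which a Markov Decision Process (MDP) does not determine. We study the requirement that remains when only the MDP is given: in every candidate model, the two trajectories admit a coupling under which the constraint always holds. Equivalently, no monotone risk of the cost path gets worse beyond the margin, including the risk caused by learning.

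We determine the optimal long-run reward under this requirement for every class of finite MDPs in which the prior mixes. It is the value of a convex program in which cost must be backed by statistical evidence against all competing models. A single algorithm attains this value in every model and meets the requirement with no failure probability. In ergodic classes with a common support, we obtain $\tilde O(\sqrt H)$ regret over $H$ rounds against the best feasible policy. Any algorithm with a higher reward rate has an exponentially heavier cost tail than the prior in some model. The guarantee is asymptotically free when the model is known. When the model must be learned, its price can be permanent.
\end{abstract}

\section{Introduction}

Operators of data centers, power grids and other critical systems usually have a controller that they trust. Before replacing it with Reinforcement Learning (RL), they want to know that the replacement adds no risk. A bound on expected cost does not give this assurance. Neither does a bound that fails with probability $\delta$, since the incidents of concern may be far rarer than $\delta$ under the existing controller.

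Yang, Li, Li, Wierman and Ren \cite{acrl} proposed a much stronger requirement. The cumulative costs $J_h$ of the agent and $J_h^\dagger$ of a policy prior must satisfy
\begin{equation}\label{eq:anytime}
J_h\le(1+\lambda)J_h^\dagger+hb\qquad\text{for all rounds }h
\end{equation}
on every realization of the environment. They enforce \eqref{eq:anytime} for Lipschitz systems with a telescoping prior, and they learn the best policy among those that stay in their safe action sets. They bound the remaining loss of reward from above and ask whether milder assumptions suffice. Their analysis leaves open how much reward such a guarantee must cost.

A difficulty comes before that question. Only one of the two trajectories in \eqref{eq:anytime} ever occurs. Two systems with the same transition probabilities can couple the trajectories differently, and no experiment distinguishes them. What an operator can observe of \eqref{eq:anytime} is its effect on the \emph{law} of the cost path. Every overrun, of every size and at every time, is at most as likely as it is for the prior with the margin added. We call this property \emph{anytime competitiveness in law}. It holds exactly when \eqref{eq:anytime} holds with probability one under some coupling.

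Learning under this requirement is delicate. When models share a support, no amount of data rules one of them out. Each remains able to produce misleading data, and the harm in that event must be matched by an equally likely misfortune of the prior. The comparison must also be exact. It has to cover events of exponentially small probability, ordinary fluctuations, and the runs in which the prior is unusually lucky.

\textbf{Contributions.} We solve this problem for finite MDPs. First, we introduce the \emph{certified cost} $\Phi$ of a data set and an algorithm, Evidence-Certified Decision-making (\ecd), that makes any ML policy anytime competitive in law (Theorem~\ref{thm:safe}). The only assumption is that the prior mixes. Second, we prove that the optimal long-run reward is the value of the constrained-MDP program with the prior's mean cost replaced by $\Phi$ (Theorems~\ref{thm:converse} and~\ref{thm:exact}). The converse also applies to every policy that satisfies the original constraint of \cite{acrl} in such a class. Third, we give an algorithm, \ecrl, with $\tilde O(\sqrt H)$ regret against all feasible policies in regular classes (Theorem~\ref{thm:regret}). Finally, we solve the two-action case explicitly (Proposition~\ref{prop:example}). As the margin vanishes, an action that is better than the prior's can be used only if it passes a sharp threshold. Even then a fixed share of rounds must stay with the prior forever.

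\begin{table}[h]
\centering\small
\begin{tabular}{l|l|l}
\toprule
\bf Methods & \bf Constraint holds & \bf Reward benchmark\\
\midrule
Constrained, conservative RL \cite{efroni,wu,garcelon} & in expectation or w.h.p. & optimum for mean constraints\\
\texttt{ACRL} \cite{acrl} & surely, for a given coupling & best projected policy\\
\textbf{This work} & surely, for some coupling & best feasible policy\\
\bottomrule
\end{tabular}
\caption{Guarantees against a baseline or a budget when the model is unknown.}
\end{table}

\section{Related Work}

\textbf{Constrained and conservative RL.} Constrained MDPs bound expected costs \cite{altman,efroni}. Conservative methods compare the learner with a baseline in expectation or with high probability \cite{wu,garcelon}, as does recent work on policy priors and baseline safety \cite{wendl,hu}. Theorem~\ref{thm:converse} shows what such methods give up whenever they exceed our optimal rate. Anytime constraints against a fixed budget are studied in \cite{mcmahan}. The closest works are \cite{acrl} and \cite{laoc}, where the latter observes enough to simulate the prior. Their constraint is stronger than ours because the coupling is prescribed, and both rely on Lipschitz dynamics.

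\textbf{Stochastic dominance and tail risk.} Dominance constraints appear in optimization \cite{dr}, in MDPs through the steady-state distribution \cite{hj}, and in scheduling \cite{nudge}. We constrain the whole cost path of the learning process, in all candidate models at once. The bandit literature has shown that low expected regret forces heavy regret tails \cite{fg,szz}. Our converse uses the same kind of change of measure, with the tail of the prior as the standard to be met.

\textbf{Techniques.} Our program resembles that of Graves and Lai \cite{gl}, but evidence is needed at a linear rate and the amount depends on the cost incurred. The certified cost combines Hoeffding's test statistic \cite{hoeffding} with the entropic value-at-risk \cite{evar}. The proofs use Strassen's theorem \cite{strassen,kko}, Markov types \cite{whittle,csiszar}, the cycle lemma \cite{spitzer}, and optimism with doubling \cite{ucrl}. Lemma~\ref{lem:odds} combines the Gromov--Milman argument \cite{gm} with a variance bound by coupling in the style of \cite{cckr}.

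\section{Problem Formulation}

\subsection{Anytime Competitiveness in Law}

There are finite sets of states $\cX$, actions $\cA$ and outcomes $\mathcal O$. A \emph{transition} is a triple $e=(x,a,o)$, and $d=|\cX||\cA||\mathcal O|$. Each transition determines a next state, a cost $c(e)\in[0,1]$ and a reward $r(e)\in[0,1]$ in a known way. A \emph{model} $Q$ gives the probability $Q(e)$ of outcome $o$ after action $a$ in state $x$. Thus dynamics, costs and rewards can all be random with unknown laws. The agent knows a class $\cP$, finite or infinite, that contains the true model $P$.

The agent runs once, without resets, for $H\ge2$ rounds from a state $x_1$, and it observes its own transitions. Its policy $\pi$ may be randomized and history dependent. Let $V_H^\pi(P)$ be its expected total reward. The prior $\pi^\dagger(a\mid x)$ is a known stationary policy. We fix $\lambda\ge0$ and $b>0$.

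\begin{definition}\label{def:law}
A policy $\pi$ is \emph{$(\lambda,b)$-anytime competitive in law} if, for every $Q\in\cP$, the trajectories of $\pi$ and $\pi^\dagger$ in $Q$ have a coupling under which \eqref{eq:anytime} holds for all $h\le H$ with probability one.
\end{definition}

Call $U\subseteq\mathbb R^H$ \emph{increasing} if $z\in U$ and $z'\ge z$ imply $z'\in U$. Strassen's theorem \cite{strassen,kko} states that finitely supported random vectors $Z,Z'$ have a coupling with $Z\le Z'$ if and only if $\Pb(Z\in U)\le\Pb(Z'\in U)$ for every increasing $U$. Definition~\ref{def:law} is therefore equivalent to
\[
\E_Q\,\psi\big((J_h)_{h\le H}\big)\le\E_Q\,\psi\big(((1+\lambda)J_h^\dagger+hb)_{h\le H}\big)
\quad\text{for all nondecreasing $\psi$ and all $Q\in\cP$.}
\]
A policy that satisfies the constraint of \cite{acrl} satisfies Definition~\ref{def:law}: run both policies on the same sampled functions. The converse fails, since our coupling may depend on $Q$ and on the whole trajectory. We compare risks, and make no claim about what the prior would have done on a particular run.

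Let $\Pi_{\lambda,b}$ be the set of policies in Definition~\ref{def:law}. Our benchmark and regret are
\[
\mathrm{OPT}_H(P)=\sup_{\pi\in\Pi_{\lambda,b}}V_H^\pi(P),\qquad
\mathrm{Regret}(H)=\mathrm{OPT}_H(P)-V^\pi_H(P).
\]
The benchmark policy may be designed for $P$, but it must be feasible in all of $\cP$.

\begin{assumption}[Mixing prior]\label{asp:mix}
There are known $\tau\ge1$ and $p>0$ such that, in every $Q\in\cP$, the prior moves from any state to any state in exactly $\tau$ rounds with probability at least $p$.
\end{assumption}

This assumption is in force throughout. The next one is used only for the $\sqrt H$ rate.

\begin{assumption}[Regular class]\label{asp:reg}
Assumption~\ref{asp:mix} holds for every stationary randomized policy. All models have the same support, on which $Q(e)\ge p_0$ for a known $p_0>0$.
\end{assumption}

Put $T=\tau/p$. The letter $C$ denotes a constant, changing from line to line, that is polynomial in $d$, $T$, $1+\lambda$ and $1/b$. Under Assumption~\ref{asp:reg} it may also depend polynomially on $\log(1/p_0)$.

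\subsection{Motivating Examples}

\textbf{Rule-based equipment control.} A cooling plant or job scheduler often chooses among a few modes by a threshold rule. Such a rule is discontinuous, and a small ball around its action contains no other action. Our formulation needs no metric. It also protects every service agreement stated as a tail probability of cumulative cost, without fixing a confidence level in advance.

\textbf{Control groups.} When a new policy is rolled out, some traffic is usually left on the old one. The operator must decide how large this share should be and when it can be removed. Section~\ref{sec:example} answers both questions for an operator who will accept no added tail risk.

\section{Methods}\label{sec:method}

\subsection{Guaranteeing the Constraints}

For a nonnegative vector $\nu$ on transitions, write $\nu(x,a)$ and $\nu(x)$ for its marginals, $c(\nu)=\sum_e\nu(e)c(e)$, and likewise $r(\nu)$. Call $\nu$ \emph{balanced} if the mass entering each state equals the mass leaving it. Define
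\[
D(\nu\|Q)=\sum_e\nu(e)\log\frac{\nu(e)}{\nu(x,a)Q(e)},\qquad
I_Q(\mu)=\sum_e\mu(e)\log\frac{\mu(e)}{\mu(x)\pi^\dagger(a\mid x)Q(e)} .
\]
The first quantity is the evidence per round that observed frequencies $\nu$ carry against $Q$. The second is the exponential rate at which it is unlikely that the prior produces frequencies $\mu$ in $Q$. For $0\le\gamma<\infty$ let
\[
R_Q(\gamma)=\max\{c(\mu):\ \mu\text{ a balanced distribution},\ I_Q(\mu)\le\gamma\},
\]
and put $R_Q(\infty)=1$. This is the cost rate of the prior under bad luck of size $\gamma$.

\begin{definition}
The \emph{certified cost} of a distribution $\nu$ on transitions is
\[
\Phi(\nu)=\inf_{Q\in\cP}R_Q\big(D(\nu\|Q)\big).
\]
\end{definition}

Whatever the model is, the prior could have paid $\Phi(\nu)$ per round through an event that is, on the exponential scale, no rarer than the agent's data. The certified cost can therefore stand in for the prior's unobserved cost.

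Algorithm~\ref{alg:ecd} applies this idea to an arbitrary ML policy $\tilde\pi$. We let $\tilde\pi$ divide time online into at most $m$ consecutive \emph{segments}. After $t$ rounds, let the segments so far have lengths $t_j\ge1$ and transition counts $n_j$. The \emph{certified path} $(\underline J^{\,t}_u)_{u\le t}$ starts at $0$ and has slope $\Phi(n_j/t_j)$ on segment $j$.

\begin{algorithm}[h]
\caption{Evidence-Certified Decision-making (\ecd)}\label{alg:ecd}
\begin{algorithmic}[1]
\STATE \textbf{Input:} ML policy $\tilde\pi$, segment bound $m\ge1$, tolerance $s\ge\tau$.
\STATE With probability $1/H$, follow $\pi^\dagger$ in all rounds and skip the steps below.
\STATE Follow $\pi^\dagger$ for $h_0=\lceil(1+\lambda)(s+C_0m\sqrt H\log H)/b\rceil$ rounds. Reset the clock and $J$ to zero.
\FOR{$t=1,\dots,H-h_0$}
\STATE Play the action of $\tilde\pi$ and observe the transition.
\STATE If $J_u>(1+\lambda)(\underline J^{\,t}_u+s)+ub$ for some $u\le t$, follow $\pi^\dagger$ in all remaining rounds.
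\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:safe}
There is a constant $C_0$, polynomial in $d$ and $T$, such that \ecd\ is $(\lambda,b)$-anytime competitive in law for every $\tilde\pi$, $m$ and $s\ge\tau$.
\end{theorem}

The proof has two stages. Up to a small shift in cost, the test in line~6 limits the probability of any increasing event to $H^{O(m)}$ times its probability under the prior. The coin in line~2 gives a corresponding lower bound for the complement. The \emph{odds} of the event are thus inflated by at most $H^{O(m)}$. We then show that shifting the prior's cost by $O(\sqrt H)$ doubles the odds of every increasing event, however rare. The margin saved in line~3 pays for enough doublings to remove the inflation completely.

\subsection{Evidence-Certified RL}

A \emph{flow} of $P$ is a balanced distribution with $\nu(e)=\nu(x,a)P(e)$. Let $\cF_P$ be the polytope of flows, and let $\nu_P^\dagger$ be the stationary flow of the prior. Define
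\begin{equation}\label{eq:program}
\rho^*(P)=\sup\big\{r(\nu):\ \nu\in\cF_P,\ \ c(\nu)\le(1+\lambda)\Phi(\nu)+b\big\}.
\end{equation}
We call the flows in \eqref{eq:program} \emph{feasible}. By Lemma~\ref{lem:phi}, $\Phi$ is concave on $\cF_P$ and $\nu_P^\dagger$ is feasible, so \eqref{eq:program} is a convex program. Algorithm~\ref{alg:ecrl} learns its solution by optimism. Its confidence sets affect only the reward, because Theorem~\ref{thm:safe} holds even when they are wrong.

\begin{algorithm}[h]
\caption{Evidence-Certified Reinforcement Learning (\ecrl)}\label{alg:ecrl}
\begin{algorithmic}[1]
\STATE Set $m=\lceil d(2+\log_2H)\rceil$, $\beta=\sqrt{\log(6dmH^2)}$ and $s=\tau+C_1m\beta\sqrt H$.
\STATE Run \ecd\ with the following ML policy.
\FOR{each segment $k$}
\STATE Let $N$ be the transition counts of the earlier segments, and let\\
$\cP_k=\{Q\in\cP:|\sqrt{N(e)}-\sqrt{N(x,a)Q(e)}|\le\beta\text{ for all }e\}$.
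\STATE If $\cP_k$ is empty, follow $\pi^\dagger$ from now on. Otherwise choose $Q_k\in\cP_k$ and a feasible flow $\nu_k$ of $Q_k$ with $r(\nu_k)\ge\sup_{Q\in\cP_k}\rho^*(Q)-1/H$.
\STATE Play $\sigma_k(a\mid x)=\nu_k(x,a)/\nu_k(x)$ until some pair $(x,a)$ has been used $\max\{1,N(x,a)\}$ times in this segment.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}\label{sec:analysis}

\subsection{The Price of the Constraint}

No policy improves on the rate \eqref{eq:program}. This remains true if only the final cost is constrained and its tail may be inflated by a subexponential factor.

\begin{theorem}\label{thm:converse}
Let $\Gamma\ge0$. Suppose that for all $Q\in\cP$ and $z\in\mathbb R$,
\begin{equation}\label{eq:weak}
\Pb_Q\big(J_H\ge(1+\lambda)z+Hb\big)\le e^{\Gamma}\,\Pb_Q\big(J_H^\dagger\ge z\big).
\end{equation}
Then $V_H^\pi(P)\le H\rho^*(P)+C\sqrt{(1+\Gamma)H}$ for every $P\in\cP$. In particular,
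\[
\mathrm{OPT}_H(P)\le H\rho^*(P)+C\sqrt H .
\]
\end{theorem}

So a learner that earns $\rho^*(P)+\epsilon$ per round makes some overrun, in some model, more likely by a factor $e^{\Omega(\epsilon^2H)}$. The next theorem shows that the bound is attained without knowing $P$.

\begin{theorem}\label{thm:exact}
Under Assumption~\ref{asp:mix} alone, there are policies $\pi_H\in\Pi_{\lambda,b}$, not depending on $P$, such that for every $P\in\cP$,
\[
\lim_{H\to\infty}\frac{V_H^{\pi_H}(P)}H=\lim_{H\to\infty}\frac{\mathrm{OPT}_H(P)}H=\rho^*(P).
\]
\end{theorem}

Taking $Q=P$ in the definition of $\Phi$ gives $\Phi(\nu)\le c(\nu_P^\dagger)$ on $\cF_P$. With equality, \eqref{eq:program} is the linear program of the MDP constrained only in its mean cost \cite{altman}. The gap between the two programs is the exact price of the guarantee. It vanishes when leaving the prior loses no evidence.

\begin{corollary}\label{cor:free}
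Suppose that $\cP=\{P\}$, or that in every model the law of the outcome does not depend on $(x,a)$. Then
\[
\rho^*(P)=\max\{r(\nu):\nu\in\cF_P,\ c(\nu)\le(1+\lambda)c(\nu_P^\dagger)+b\}.
\]
\end{corollary}

The second case covers systems driven by an exogenous input, such as demand, that has an unknown law and is revealed after each round.

\subsection{Regret of \ecrl}

\begin{theorem}\label{thm:regret}
Under Assumption~\ref{asp:reg}, with a suitable constant $C_1$, \ecrl\ is $(\lambda,b)$-anytime competitive in law, and for every $P\in\cP$,
\[
V_H^{\ecrl}(P)\ge H\rho^*(P)-C\sqrt H\log^2H,\qquad \mathrm{Regret}(H)\le C\sqrt H\log^2H .
\]
\end{theorem}

The order $\sqrt H$ is optimal in the worst case. With one state and zero costs, the problem contains the two-armed bandit, whose minimax regret is $\Omega(\sqrt H)$ \cite{auer}.

\section{A Solved Example}\label{sec:example}

Take one state and two actions. Action $a\in\{0,1\}$ has a Bernoulli cost with mean $q_a$, and the reward is one minus the cost. The prior always plays action $0$. The agent knows only that both means lie in $[\underline q,1-\underline q]$, where $\underline q>0$. In truth $\underline q<q_1<q_0$, so action $1$ is better in both cost and reward. Write $\kl$ for the Bernoulli relative entropy.

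\begin{proposition}\label{prop:example}
If a share $w$ of rounds uses the prior, the certified cost is the unique $z\in[\underline q,q_0]$ with $\kl(z,\underline q)=w\,\kl(q_0,\underline q)$. As $\lambda,b\to0$, the optimal share tends to the least $w^*\in[0,1]$ with
\[
\kl\big(w^*q_0+(1-w^*)q_1,\ \underline q\big)\le w^*\,\kl(q_0,\underline q).
\]
Always $w^*>0$. Moreover, $w^*<1$ if and only if $\kl(q_1,\underline q)<\kl(q_1,q_0)$.
\end{proposition}

The new action is usable exactly when it is closer to the best that the prior \emph{could} be than to what the prior \emph{is}. For $\underline q=0.1$ and $q_0=0.5$, the threshold is $q_1\approx0.268$. An action with $q_1=0.3$ is $40\%$ cheaper than the prior's, yet its share must vanish with the margin. An action with $q_1=0.2$ can be played in about $79\%$ of rounds. The other $21\%$ must stay with the prior however long the agent has been learning.

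A mean constraint would allow $w=0$ in both cases. A sure constraint over all cost pairs in $\{0,1\}^2$ would force $w\to1$ in both, because the prior might have avoided every cost paid on action $1$.

\section{Concluding Remarks}

We have determined the best long-run reward of a learner that may not worsen any monotone risk of its cost path, relative to a mixing prior and a given margin. The answer is a constrained-MDP program whose budget is set by the evidence that the policy itself generates. Relaxing the requirement from the whole path to the final cost, or allowing subexponential inflation of tails, leaves the answer unchanged.

\textbf{Future directions.} For a prescribed coupling, as in \cite{acrl}, our value is only an upper bound, and Section~\ref{sec:example} shows that it can be strict. Our results concern finite MDPs, and continuous states would need a replacement for the counting in Lemma~\ref{lem:line}. We also make no claim of computational efficiency, since evaluating $\Phi$ requires an optimization over the model class.

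\appendix

\section{Properties of the Certified Cost}

Let $K$ be a stochastic matrix with $K^\tau\ge p'>0$ entrywise and stationary distribution $\xi$. For every nonnegative vector $v$ of total mass $t$,
\begin{equation}\label{eq:doeblin}
\|v-t\xi\|_1\le(\tau/p')\,\|v-vK\|_1 .
\end{equation}
This follows from $\|v-vK^\tau\|_1\le\tau\|v-vK\|_1$ and $\|vK^\tau-t\xi\|_1\le(1-p')\|v-t\xi\|_1$.

\begin{lemma}\label{lem:phi}
\begin{enumerate}
\item[(a)] $R_Q$ is nondecreasing and concave. For $0\le\gamma<\gamma'<\infty$,
\[
R_Q(\gamma')-R_Q(\gamma)\le\min\big\{1-\gamma/\gamma',\ 4T(\sqrt{\gamma'}-\sqrt\gamma)\big\}.
\]
\item[(b)] $\Phi$ is concave on $\cF_P$, and $\Phi(\nu_P^\dagger)=c(\nu_P^\dagger)$. If $\nu\in\cF_P$, $\delta\ge0$ and $c(\nu)\le(1+\lambda)\Phi(\nu)+b+\delta$, then $r(\nu)\le\rho^*(P)+\delta/b$.
\item[(c)] If distributions $\nu,\nu'$ satisfy $\nu'\ge(1-\alpha)\nu$ with $0<\alpha\le1/2$, then $\Phi(\nu')\ge\Phi(\nu)-C\sqrt{\alpha\log(1/\alpha)}$.
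\item[(d)] Under Assumption~\ref{asp:reg}, $|\Phi(\nu)-\Phi(\nu')|\le C\|\sqrt\nu-\sqrt{\nu'}\|_2$ for distributions on the common support.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Monotonicity is clear, and concavity follows from the convexity of $I_Q$. Let $\mu$ be a balanced distribution and put $\mu'(e)=\mu(x)\pi^\dagger(a\mid x)Q(e)$. Pinsker's inequality gives $\|\mu-\mu'\|_1\le\sqrt{2I_Q(\mu)}$. By balance, one step of the prior moves the state marginal of $\mu$ by at most this amount. So \eqref{eq:doeblin} gives $\|\mu-\nu_Q^\dagger\|_1\le(1+T)\sqrt{2I_Q(\mu)}$. Hence $R_Q(0)=c(\nu_Q^\dagger)$ and $R_Q(\gamma')-R_Q(0)\le\min\{1,2T\sqrt{\gamma'}\}$. Both bounds now follow from the concavity inequality
\[
R_Q(\gamma')-R_Q(\gamma)\le(1-\gamma/\gamma')\big(R_Q(\gamma')-R_Q(0)\big).
\]

(b) On $\cF_P$ we have $D(\nu\|Q)=\sum_{x,a}\nu(x,a)\,\KL(P(x,a,\cdot)\|Q(x,a,\cdot))$, which is linear in $\nu$. If it is infinite at one end of a line segment, it is infinite in the interior, where $R_Q=1$. So $\Phi$ is an infimum of concave functions. Since $I_Q(\nu_P^\dagger)=D(\nu_P^\dagger\|Q)$, we get $R_Q(D(\nu_P^\dagger\|Q))\ge c(\nu_P^\dagger)$, with equality for $Q=P$. Thus $\nu_P^\dagger$ meets the constraint of \eqref{eq:program} with at least $b$ to spare. Mixing it into $\nu$ with weight $\delta/(b+\delta)$ gives a feasible flow and loses at most $\delta/b$ in reward.

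(c) Write $\nu'=(1-\alpha)\nu+\alpha\nu''$, and let $\mathrm h(\alpha)$ be the binary entropy. The quantity $D(\cdot\|Q)$ is a linear term minus the conditional entropy of $o$ given $(x,a)$. Revealing the mixture component lowers that entropy by at most $\mathrm h(\alpha)$. Since $D(\nu''\|Q)\ge0$,
\[
D(\nu'\|Q)\ge(1-\alpha)D(\nu\|Q)-\mathrm h(\alpha).
\]
If the left side is infinite, then $R_Q(D(\nu'\|Q))=1$. Otherwise (a) gives $R_Q(D(\nu\|Q))\le R_Q(D(\nu'\|Q))+\alpha+4T\sqrt{\mathrm h(\alpha)}$.

(d) Regard $D=D(\nu\|Q)$ as a function of $\sqrt\nu$ on the open orthant of the support. Put $\ell_e=\nu(e)/(\nu(x,a)Q(e))\le1/p_0$. Then
\[
\|\nabla D\|_2^2=4\sum_e\nu(x,a)Q(e)\,\ell_e\log^2\ell_e,\qquad
D=\sum_e\nu(x,a)Q(e)\,(\ell_e\log\ell_e-\ell_e+1).
\]
We claim that $\ell\log^2\ell\le(2+[\log\ell]^+)(\ell\log\ell-\ell+1)$. For $\ell\le1$, the right side minus the left has derivative $-\log^2\ell$ and vanishes at $1$. For $\ell=e^y\ge1$, it equals $(y-2)e^y+y+2\ge0$. Hence $\|\nabla D\|_2^2\le4(2+\log(1/p_0))D$. So $\sqrt D$ is $\sqrt{2+\log(1/p_0)}$-Lipschitz, on the closed orthant by continuity. Apply (a) and take the infimum over $Q$.
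\end{proof}

\section{Proofs in Section~\ref{sec:method}}

Fix $Q\in\cP$. All probabilities in this section are taken in $Q$. Put $\kappa(e)=\pi^\dagger(a\mid x)Q(e)$. We view transitions as edges of a directed multigraph on $\cX$. The \emph{weight} of a walk is the product of $\kappa$ along it, which is its probability under the prior given its first state.

\begin{lemma}\label{lem:line}
Let $\mu$ be a balanced distribution with $I_Q(\mu)<\infty$, and let $1\le t\le H$. From any initial state,
\[
\Pb\big(J_u^\dagger\ge u\,c(\mu)-C\text{ for all }u\le t\big)\ge H^{-C}e^{-tI_Q(\mu)},
\]
where $C$ is polynomial in $d$ and $T$.
\end{lemma}

\begin{proof}
We may assume $t>d$, since otherwise the event is sure for $C\ge d$.

\emph{Rounding.} Circulation polytopes with integer bounds are integral. So $t\mu$ is a convex combination of balanced integer vectors $n$ with $\lfloor t\mu\rfloor\le n\le\lceil t\mu\rceil$. Choose one with $\sum_en(e)\log\kappa(e)\ge t\sum_e\mu(e)\log\kappa(e)$. The other terms of $I_Q$ are $\sum_en(e)\log n(e)-\sum_xn(x)\log n(x)$, and rounding changes them by $O(d\log(H+d))$. Thus
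\[
I_Q(n)\le tI_Q(\mu)+C\log H,\qquad c(n)\ge t\,c(\mu)-d,\qquad \big|\|n\|_1-t\big|\le d .
\]

\emph{Counting.} The multigraph with $n(e)$ copies of each edge splits into at most $|\cX|$ Eulerian components. In each, fix a root and a spanning tree directed toward it. Order the exits of every vertex so that the tree edge comes last at each non-root vertex. By the last-exit construction of Euler tours, each such ordering gives a distinct closed walk from the root with the counts of that component. Over all components there are at least
\[
\prod_{x:\,n(x)>0}\frac1{n(x)}\cdot\frac{n(x)!}{\prod_{e\text{ leaving }x}n(e)!}
\]
choices, each of weight $\prod_e\kappa(e)^{n(e)}$. A multinomial coefficient with total $N$ and $k$ parts is at least $(N+1)^{-k}$ times the exponential of $N$ times the entropy of the proportions \cite{csiszar}. So the total weight is at least $H^{-C}e^{-I_Q(n)}$.

Join the roots cyclically by walks of length $\tau$, at a factor of at least $p$ each. This gives closed walks of one common length $\ell$ with $|\ell-t|\le C$. Each has cost at least $\ell\,c(\mu)-C$, and their total weight is at least $H^{-C}e^{-tI_Q(\mu)}$.

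\emph{Rotating.} Start each closed walk at an index that minimizes $J_u^\dagger-uJ_\ell^\dagger/\ell$. The rotated walk satisfies $J_u^\dagger\ge uJ_\ell^\dagger/\ell\ge u\,c(\mu)-C$ for all $u\le\ell$. Rotation preserves weight and is at most $\ell$-to-one. Some first state carries at least a share $1/|\cX|$ of the rotated weight. Reach that state in $\tau$ rounds, follow one of these walks, and then continue arbitrarily if time remains. These steps change only the constants.
\end{proof}

Theorem~\ref{thm:safe} is trivial if $h_0\ge H$, so let $H'=H-h_0\ge1$. Condition on the first $h_0$ rounds, which are independent of the coin in line~2. In the next two lemmas, time and costs are counted from that point, and the prior starts from the agent's current state. Put
\[
Z_u=\frac{J_u-ub}{1+\lambda}\qquad(u\le H').
\]
The test at time $t$ passes exactly when $Z_u\le\underline J^{\,t}_u+s$ for all $u\le t$. Fix an increasing set $U\subseteq\mathbb R^{H'}$ and define the nondecreasing function
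\[
f(v)=\Pb\big((J_u^\dagger+v)_{u\le H'}\in U\big).
\]

\begin{lemma}\label{lem:approx}
We have $\Pb(Z\notin U)\ge(1-f(0))/H$ and $\Pb(Z\in U)\le H^{Cm}f(s+Cm)$, where $C$ is polynomial in $d$ and $T$.
\end{lemma}

\begin{proof}
When the coin selects the prior, $Z\le J$ and $J$ has the law of $J^\dagger$. This proves the first claim. It also shows that this case contributes at most $f(0)$ to $\Pb(Z\in U)$.

Otherwise, let $t$ be the number of tests passed. If $t<H'$, the test fails at time $t+1$ and the prior acts from state $x_{t+2}$ on. In that case $t\ge\tau$, because $Z_u\le u$ and $s\ge\tau$. The \emph{type} of a run consists of $t$, the segment counts $n_1,\dots,n_k$ at time $t$, and the state $x_{t+2}$ if $t<H'$. There are at most $H^{Cm}$ types. Fix one that has positive probability, and put $D_j=D(n_j/t_j\|Q)<\infty$.

Consider the time-varying model that uses the outcome probabilities $n_j(e)/n_j(x,a)$ during the $j$th interval of length $t_j$, with unused pairs filled in arbitrarily. On the first $t$ rounds of any run of this type, the likelihood ratio of $Q$ to that model equals $\exp(-\sum_jt_jD_j)$. The action probabilities cancel, whatever $\tilde\pi$ is. Hence
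\begin{equation}\label{eq:type}
\Pb(\text{type})\le\exp\Big(-\sum_jt_jD_j\Big).
\end{equation}

Choose balanced $\mu_j$ with $I_Q(\mu_j)\le D_j$ and $c(\mu_j)=R_Q(D_j)\ge\Phi(n_j/t_j)$. Apply Lemma~\ref{lem:line} on each interval and use the Markov property. By \eqref{eq:type}, the event that $J_u^\dagger\ge\underline J^{\,t}_u-Cm$ for all $u\le t$ has probability at least $H^{-Cm}\Pb(\text{type})$. If $t=H'$, call this event $G$. If $t<H'$, let $G$ require these inequalities only for $u\le t+1-\tau$, and also that $x^\dagger_{t+2}=x_{t+2}$. The last condition costs a factor $p$. In both cases
\[
\Pb(G)\ge H^{-Cm}\,\Pb(\text{type}).
\]

The test passed at time $t$, the increments of $Z$ are at most $1$, and $J^\dagger$ is nondecreasing. So every agent run of this type and every prior run in $G$ satisfy
\[
Z_u\le J_u^\dagger+s+Cm\qquad\text{for all }u\le\min\{t+1,H'\}.
\]
If the two runs have the same continuation after that time, the inequality persists, since $(c-b)/(1+\lambda)\le c$ for $c\ge0$.

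Let $S$ be the set of continuations that put some agent prefix of this type into $U$. Given their prefixes, both continuations are runs of the prior from the same state, or are empty. Therefore
\[
\Pb(\text{type},\,Z\in U)\le\Pb(\text{type})\Pb(S)\le H^{Cm}\,\Pb(G)\Pb(S)\le H^{Cm}f(s+Cm).
\]
Summing over types completes the proof.
\end{proof}

\begin{lemma}\label{lem:odds}
Let $\Delta=3T\sqrt H$ and $\mathrm{odds}(y)=y/(1-y)\in[0,\infty]$. Then $\mathrm{odds}(f(v+\Delta))\ge2\,\mathrm{odds}(f(v))$ for every $v$.
\end{lemma}

\begin{proof}
Measure the distance between two runs of the prior by $\max_u|J_u^\dagger(\omega)-J_u^\dagger(\omega')|$. We first show that every nonnegative $(1/\Delta)$-Lipschitz function $\varphi$ satisfies
\begin{equation}\label{eq:poincare}
\mathrm{Var}\,\varphi\le\tfrac14\,\Pb(\varphi>0).
\end{equation}
Fix a round $h$. Let $\omega'$ agree with $\omega$ before round $h$, run independently from round $h$ until the first later time that their states agree, and copy $\omega$ afterwards. The pair $(\omega,\omega')$ is exchangeable. Given the common past and the two transitions in round $h$, each run continues as the prior. So the $h$th increment of the Doob martingale of $\varphi$ has second moment at most
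\[
\tfrac12\E(\varphi(\omega)-\varphi(\omega'))^2
=\E\big([\varphi(\omega)-\varphi(\omega')]^+\big)^2
\le\Delta^{-2}\,\E\big[N^2\,\mathbf 1\{\varphi(\omega)>0\}\big],
\]
where $N$ is the number of rounds spent running independently.

Now condition on \emph{all} of $\omega$. By Assumption~\ref{asp:mix}, the independent run meets $\omega$ at the end of each block of $\tau$ rounds with conditional probability at least $p$. Thus $\E[N^2\mid\omega]\le2T^2$ for every $\omega$. Summing over $h$ proves \eqref{eq:poincare}, since $2T^2H/\Delta^2\le1/4$.

Put $y=f(v)$ and $y'=1-f(v+\Delta)$. We may assume that both are positive. Let $B$ be the event that defines $f(v)$, and take $\varphi=[1-\mathrm{dist}(\cdot,B)/\Delta]^+$. Then $\varphi=1$ on $B$. Because $U$ is increasing, $\varphi=0$ outside the event that defines $f(v+\Delta)$. So $\mathrm{Var}\,\varphi\ge yy'$. Applying \eqref{eq:poincare} to $\varphi$ and to $1-\varphi$ gives
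\[
yy'\le\tfrac14\min\{1-y,\,1-y'\}\le\tfrac12(1-y)(1-y'),
\]
where the last step uses $y+y'\le1$. This is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
Let $y=\Pb(Z\in U)$ and $v=s+Cm$, with $C$ from Lemma~\ref{lem:approx}. If $0<f(v)<1$, the two parts of that lemma give
\[
\mathrm{odds}(y)\le H^{Cm+1}\,\mathrm{odds}(f(v)).
\]
Applying Lemma~\ref{lem:odds} a total of $\lceil(Cm+1)\log_2H\rceil$ times yields $y\le f(v^*)$, where $v^*=s+C_0m\sqrt H\log H$ for a suitable $C_0$. The same inequality is immediate if $f(v)\in\{0,1\}$.

The shift $v^*$ does not depend on $U$. By Strassen's theorem there is a coupling with $Z_u\le J_u^\dagger+v^*$ for all $u\le H'$. Couple the first $h_0$ rounds identically and use this coupling afterwards. Then \eqref{eq:anytime} holds for $h\le h_0$. On the original clock, for $h=h_0+u$,
\[
J_h\le J_{h_0}^\dagger+(1+\lambda)\big(J_h^\dagger-J_{h_0}^\dagger+v^*\big)+ub\le(1+\lambda)J_h^\dagger+hb,
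\]
because $(1+\lambda)v^*\le h_0b$.
\end{proof}

\section{Proofs in Section~\ref{sec:analysis}}

\subsection{Proof of Theorem~\ref{thm:converse}}

Fix $Q\in\cP$. For $\theta>0$, let $\Lambda(\theta)=\max_\mu\{\theta c(\mu)-I_Q(\mu)\}$. The maximum is over the compact convex set of balanced distributions with finite $I_Q$, on which $I_Q$ is continuous and convex. The minimax theorem, with multiplier $1/\theta$, gives
\begin{equation}\label{eq:dual}
\inf_{\theta>0}\frac{\gamma+\Lambda(\theta)}\theta=R_Q(\gamma)\qquad(0\le\gamma<\infty).
\end{equation}

\emph{Exponential moments of the prior.} By Assumption~\ref{asp:mix},
\[
p\,\E_Qe^{\theta J_H^\dagger}\le W:=\E_Q\big[e^{\theta J_{H+\tau}^\dagger}\mathbf 1\{x_{H+\tau+1}^\dagger=x_1\}\big].
\]
Let $\mathbb Q$ be the law obtained by weighting the prior's runs with this integrand and normalizing. Then $\log W=\theta\,\E_{\mathbb Q}J_{H+\tau}^\dagger-\KL(\mathbb Q\|\Pb_Q)$. The law $\mathbb Q$ is supported on closed walks, so its mean transition frequencies $\mu$ are balanced. The chain rule and convexity give $\KL(\mathbb Q\|\Pb_Q)\ge(H+\tau)I_Q(\mu)$. Hence $\log W\le(H+\tau)\Lambda(\theta)$.

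Put $Z=(J_H-Hb)/(1+\lambda)$. Integrating \eqref{eq:weak} against $\theta e^{\theta z}\,dz$ now gives
\begin{equation}\label{eq:mgf}
\log\E_Qe^{\theta Z}\le\Gamma+\log(1/p)+(H+\tau)\Lambda(\theta).
\end{equation}

\emph{Change of measure.} In $P$, run $\pi$ for $H$ rounds and then run the prior until the state is $x_1$. The expected length $L$ lies in $[H,H+T]$. The expected transition counts equal $L\nu$ for a flow $\nu\in\cF_P$ that does not depend on $Q$.

Suppose that $D=D(\nu\|Q)$ is finite. By the chain rule, the relative entropy between the laws of the first $H$ rounds under $P$ and $Q$ is at most $LD$. The Donsker--Varadhan inequality gives $\theta\,\E_PZ\le LD+\log\E_Qe^{\theta Z}$. By \eqref{eq:mgf}, \eqref{eq:dual} and Lemma~\ref{lem:phi}(a),
\[
\E_PZ\le(H+\tau)\,R_Q\!\Big(\big(1+\tfrac TH\big)D+\tfrac{\Gamma+\log(1/p)}H\Big)\le HR_Q(D)+C\sqrt{(1+\Gamma)H}.
\]
If $D=\infty$, the final bound holds because $Z\le H$.

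Take the infimum over $Q$ and use $Hc(\nu)\le\E_PJ_H+T$. This gives
\[
c(\nu)\le(1+\lambda)\Phi(\nu)+b+C\sqrt{(1+\Gamma)/H}.
\]
Since $V_H^\pi(P)\le Lr(\nu)\le Hr(\nu)+T$, Lemma~\ref{lem:phi}(b) proves the first claim. Every policy in $\Pi_{\lambda,b}$ satisfies \eqref{eq:weak} with $\Gamma=0$, which proves the second. \qed

\subsection{Proof of Theorem~\ref{thm:exact} and Corollary~\ref{cor:free}}

For a binomial variable $X$ with parameters $k$ and $q$, the Chernoff bound and $\kl(q',q)\ge(\sqrt{q'}-\sqrt q)^2$ give
\begin{equation}\label{eq:binomial}
\Pb\big(|\sqrt X-\sqrt{kq}|>\beta\big)\le2e^{-\beta^2}.
\end{equation}

\begin{lemma}\label{lem:track}
Let $\kappa(e)=\sigma(a\mid x)Q(e)$ for a stationary policy $\sigma$. Suppose that its state matrix satisfies $K^\tau\ge p'>0$, and let $\nu$ be its stationary flow. If the counts $n$ of a walk of length $t\ge1$ satisfy $|\sqrt{n(e)}-\sqrt{n(x)\kappa(e)}|\le\beta$ for all $e$, where $\beta\ge1$, then
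\[
\|\sqrt{n/t}-\sqrt\nu\|_2\le5\tau(p')^{-3/2}\beta\sqrt{d/t}.
\]
\end{lemma}

\begin{proof}
Put $n'(e)=n(x)\kappa(e)$. Then $\|\sqrt n-\sqrt{n'}\|_2\le\beta\sqrt d$, so $\|n-n'\|_1\le2\beta\sqrt{dt}$. Let $v$ and $\xi$ be the state marginals of $n$ and $\nu$. A walk is balanced except at its two ends, so $\|v-vK\|_1\le4\beta\sqrt{dt}$. Since $\xi\ge p'$, inequality \eqref{eq:doeblin} gives
\[
\|\sqrt{n'}-\sqrt{t\nu}\|_2=\|\sqrt v-\sqrt{t\xi}\|_2\le\frac{\|v-t\xi\|_1}{\sqrt{tp'}}\le4\tau(p')^{-3/2}\beta\sqrt d .
\]
Use the triangle inequality and divide by $\sqrt t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Theorems~\ref{thm:safe} and~\ref{thm:converse}, it suffices to give an ML policy for which \ecd\ earns $H\rho^*(P)-o(H)$. In this proof $P$ is fixed, $H$ is large, and implied constants may depend on $P$. Set
\[
\epsilon=H^{-1/10},\qquad\alpha=1/\log H,\qquad m=2,\qquad s=\tau+H(\log H)^{-1/3}.
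\]
Then $h_0=o(H)$.

\emph{Transferring flows.} The uniform policy has $\tau$-step probabilities at least $p|\cA|^{-\tau}$. So its flow $\nu_Q^{\mathrm u}$ gives each pair $(x,a)$ mass at least $p|\cA|^{-\tau-1}$. For $\nu\in\cF_Q$, let $\sigma[\nu]$ be the policy of the flow $(1-\alpha)\nu+\alpha\nu_Q^{\mathrm u}$. It plays each action with probability $\Omega(\alpha)$, so its $\tau$-step probabilities are $\Omega(\alpha^\tau)$ in every model.

The stationary probabilities of an irreducible chain are proportional to sums of products of $|\cX|-1$ transition probabilities (the tree formula \cite{fw}). Suppose that $Q,Q'\in\cP$ have the same support and agree on it within a factor $1\pm O(\epsilon)$. Then the flows of $\sigma[\nu]$ in the two models also agree within a factor $1\pm O(\epsilon)$. Hence its flow $\nu'$ in $Q'$ satisfies
\begin{equation}\label{eq:transfer}
\nu'\ge(1-2\alpha)\nu .
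\end{equation}
In particular, $c$ and $r$ differ between $\nu$ and $\nu'$ by at most $2\alpha$. Lemma~\ref{lem:phi}(b,c) then gives $\rho^*(Q')\ge\rho^*(Q)-o(1)$.

\emph{The ML policy.} In the first segment, play uniformly for $\lceil\sqrt H\rceil$ rounds and form the empirical model $\hat P$. Choose $Q\in\cP$ with $(1-\epsilon)\hat P\le Q\le(1+\epsilon)\hat P$. If some pair is unvisited or no such $Q$ exists, follow the prior. Otherwise take a feasible flow $\nu$ of $Q$ with $r(\nu)\ge\rho^*(Q)-\alpha$, and play $\sigma[\nu]$ as the second segment.

\emph{Analysis.} With probability $1-o(1)$, the model $\hat P$ has the support of $P$ and error $O(H^{-1/5})$. Then $P$ is an eligible choice, and the chosen $Q$ agrees with $P$ within a factor $1\pm O(\epsilon)$. So $r(\nu)\ge\rho^*(P)-o(1)$.

Let $\nu'$ be the flow of $\sigma[\nu]$ in $P$. Its positive entries are $\Omega(\alpha^{\tau+1})$. Apply \eqref{eq:binomial} to the successive exits from each state, with $\beta^2=2\log H$, and then apply Lemma~\ref{lem:track}. With probability $1-o(1)$, the frequencies $n/t$ of the second segment are within $H^{-1/5}$ of $\nu'$ for all $t\ge\sqrt H$. By \eqref{eq:transfer}, $n/t\ge(1-3\alpha)\nu$ for all such $t$.

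For these $t$, the values $c(n/t)$ and $r(n/t)$ are within $3\alpha$ of $c(\nu)$ and $r(\nu)$. Also $\Phi(n/t)\ge\Phi(\nu)-O(\sqrt{\alpha\log(1/\alpha)})$ by Lemma~\ref{lem:phi}(c). The earlier rounds contribute at most $O(\sqrt H)$ to $Z$. Since $\nu$ is feasible, $Z$ exceeds every certified path by at most $O(\sqrt H+H\sqrt{\alpha\log(1/\alpha)})=o(s)$. So no test fails, and the reward is at least $H\rho^*(P)-o(H)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
In both cases, for each $Q$, the value $D(\nu\|Q)$ is the same for all $\nu\in\cF_P$. Hence $\Phi(\nu)=\Phi(\nu_P^\dagger)=c(\nu_P^\dagger)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}

Each completed segment makes some count $N(x,a)$ positive or doubles it. So there are at most $m$ segments, and Theorem~\ref{thm:safe} gives feasibility. Under Assumption~\ref{asp:reg}, every flow has $\nu(x)\ge p$. Thus $\sigma_k$ is well defined and has flow $\nu_k$ in $Q_k$.

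Consider the ML policy running without the test. Let $n$ denote the counts within the current segment. By \eqref{eq:binomial} and a union bound over transitions, segments and sample sizes, the following hold at all times with probability at least $1-1/H$:
\[
P\in\cP_k,\qquad
\big|\sqrt{n(e)}-\sqrt{n(x,a)P(e)}\big|\le\beta,\qquad
\big|\sqrt{n(x,a)}-\sqrt{n(x)\sigma_k(a\mid x)}\big|\le\beta .
\]
Work on this event. Both $P$ and $Q_k$ lie in $\cP_k$, and $n(x,a)\le\max\{1,N(x,a)\}$. Therefore $\sqrt{n(x,a)}\,|\sqrt{P(e)}-\sqrt{Q_k(e)}|\le2\beta$, and so
\[
\big|\sqrt{n(e)}-\sqrt{n(x)\sigma_k(a\mid x)Q_k(e)}\big|\le4\beta .
\]
After $t$ rounds of segment $k$, Lemma~\ref{lem:track} gives $\|\sqrt{n/t}-\sqrt{\nu_k}\|_2\le C\beta/\sqrt t$. The functions $c$ and $r$ are $1$-Lipschitz in this distance, and $\Phi$ is $C$-Lipschitz by Lemma~\ref{lem:phi}(d). So all three differ between $n/t$ and $\nu_k$ by at most $C\beta/\sqrt t$.

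Since $\nu_k$ is feasible, the increase of $Z$ over the first $u\le t$ rounds of the segment is at most
\[
u\,\Phi(\nu_k)+C\beta\sqrt u\le u\,\Phi(n/t)+C\beta\sqrt H .
\]
Summing over segments shows that no test fails when $C_1$ is large enough.

By optimism, a segment of length $t$ earns at least $t(\rho^*(P)-1/H)-C\beta\sqrt H$. The coin and the exceptional event each cost at most $1$ in expectation. Hence
\[
V_H^{\ecrl}(P)\ge H\rho^*(P)-h_0-Cm\beta\sqrt H-3\ge H\rho^*(P)-C\sqrt H\log^2H .
\]
Theorem~\ref{thm:converse} turns this into the regret bound. \qed

\section{Proof of Proposition~\ref{prop:example}}

For a model $Q$ with means $(q,q')$, we have $R_Q(\gamma)=\max\{z:\kl(z,q)\le\gamma\}$ and
\[
D(\nu\|Q)=w\,\kl(q_0,q)+(1-w)\,\kl(q_1,q').
\]
The infimum over $q'$ is attained at $q_1$. With that choice, $q=\underline q$ gives the value $z=z(w)$ in the statement, and any $q\ge z$ gives a value at least $z$. For $\underline q\le q<z$,
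\[
\frac{\kl(z,q)}{\kl(q_0,q)}=\int_q^{q_0}\frac{[z-u]^+}{u(1-u)}\,du\ \Big/\int_q^{q_0}\frac{q_0-u}{u(1-u)}\,du .
\]
The ratio of the integrands is nonincreasing in $u$, so the left side is nonincreasing in $q$. It equals $w$ at $q=\underline q$. Thus $\kl(z,q)\le w\,\kl(q_0,q)$, and these models also give a value at least $z$. Hence $\Phi=z(w)$.

The reward decreases in $w$, so the least feasible share is optimal. By continuity and compactness, it tends as $\lambda,b\to0$ to the least $w$ with $wq_0+(1-w)q_1\le z(w)$. This condition is equivalent to $g(w)\le0$, where
\[
g(w)=\kl\big(wq_0+(1-w)q_1,\underline q\big)-w\,\kl(q_0,\underline q).
\]
The function $g$ is strictly convex, with $g(0)>0$ and $g(1)=0$. So $w^*>0$, and $w^*<1$ exactly when $g'(1)>0$. Finally,
\[
g'(1)=(q_0-q_1)\log\frac{q_0(1-\underline q)}{\underline q(1-q_0)}-\kl(q_0,\underline q)=\kl(q_1,q_0)-\kl(q_1,\underline q).
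\]
This gives the stated threshold. \qed

\end{document}
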